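# Sharp Rank and Cluster Order for Hierarchical Tensor Approximation of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the exponent, the rank that a hierarchical tensor-network needs to approximate an Ising model at small inverse temperature $\beta$. Suppose the graph has bounded degree and the largest cut of the hierarchy has a large number $\ell$ of unit bonds. The least rank giving small total variation error is then $\exp((1+o(1))\,\ell\beta^2\log(1/\beta))$, even when the cores have arbitrary signs. Small relative Frobenius error requires twice this exponent. For the two-dimensional model, we also analyze sketching of the top cut by a cluster basis of order $\tau\beta^2\ell$. The threshold is $\tau=1$ in Frobenius norm and $\tau=\mathrm e$ in total variation. Between the two, one error tends to zero while the other grows exponentially.

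**Keywords:** Hierarchical Tensor Decomposition, Generative Modeling, Ising Model, Approximate Rank, Sketching

## 1. Introduction

A tensor-network generative model stores a distribution on $d$ variables in small cores joined along a tree. Its cost is governed by the rank, and its accuracy as a distribution is measured in total variation.

Peng, Chen, Stoudenmire and Khoo [1] compute such a network by sketching with a cluster basis, and propose it for spatial random fields. Their analysis assumes that the target has the prescribed rank and that the sketches capture its ranges. For the two-dimensional Ising model the exact rank is exponential in $\sqrt d$. They therefore truncate, and study the top-level rank numerically at high temperature, in relative Frobenius error.

That experiment raises the question of this paper. *How large must the rank and the cluster order be, and does a small Frobenius error show that they are large enough?* We answer this at high temperature, with sharp leading constants.

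### 1.1. Prior work

The error bounds for sketching in [1, 2, 3] concern targets of exactly low rank. Hierarchical networks with nonnegative cores are fitted to lattice models in [4].

The usual guide to the rank is the area law for mutual information [5, 6], and a rank exponential in the cut size is a working assumption in cost comparisons such as [7]. Upper bounds come from square roots. The square root of a Gibbs distribution obeys an entanglement area law [8], and squaring an approximation of it squares the rank [9, 10]. Our upper bound follows this route.

Lower bounds are harder, because singular values do not determine the best approximation in total variation. For nonnegative factors and independent bonds, the exponent is Wyner's common information [11, 12], which is $(1+o(1))\beta$ per bond. That argument does not apply to the signed cores produced by sketching. We know of no earlier lower bound for signed approximations of these models that goes beyond the order of the mutual information, $\beta^2$ per bond.

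Our proof combines classical tools. Auerbach bases were used for trace-norm approximation in [9], and our use of hypercontractivity follows the level-$k$ inequalities [13]. Lemma 9 adapts the maximum-principle argument for polynomials with a Gaussian weight [14]. The projection identities in Lemma 10 are standard for the Nyström method [15].

### 1.2. Contributions

1. We find the leading term of the logarithm of the optimal rank, in both norms, for every bounded-degree graph, sign pattern of the couplings and dimension tree. The main step is a lower bound for arbitrary real tensors. It exceeds the mutual information by the unbounded factor $2\log(1/\beta)$.

2. For the top cut of the two-dimensional model, we locate the cluster order at which sketching begins to succeed in each norm. Over a whole range of orders, the Frobenius error is exponentially small although the output has exponentially large negative mass.

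### 1.3. Organization

Section 2 sets up the model and constructs the approximation. Section 3 determines the optimal rank, Section 4 treats sketching in two dimensions, and Section 5 concludes. The appendices contain the supporting lemmas.

### 1.4. Notations

For a tensor $q$ on $\{\pm1\}^d$, let $\|q\|_1=\sum_\sigma|q(\sigma)|$, and let $\|q\|_F$ be the Frobenius norm. For $\mathcal C\subset[d]$, $\operatorname{rank}_{\mathcal C}q$ is the rank of the unfolding matrix $q(\sigma_{\mathcal C};\sigma_{[d]\setminus\mathcal C})$.

A *dimension tree* splits $[d]$ recursively into two parts, called clusters, down to singletons. The *hierarchical rank* $\operatorname{rank}q$ is the maximum of $\operatorname{rank}_{\mathcal C}q$ over its clusters. This covers the balanced tree of [1] and the tensor train.

The symbols $\mathbb E$ and $L^s$, with no measure indicated, refer to the uniform probability on a cube, and densities are taken with respect to it. A kernel $f(x,y)$ is also viewed as an integral operator, with Schatten norms $\|f\|_{S_s}$. Logarithms are natural.

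Unless stated otherwise, $C$ and $O(\cdot)$ involve constants depending only on the parameter $\Delta$ below, and $\beta>0$ is smaller than a constant $\beta_0(\Delta)$.

## 2. Ising models via hierarchical tensor-network

We consider
$$p_\beta(\sigma)\propto\exp\Big(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad \sigma\in\{\pm1\}^d .$$

**Assumption 1.** The couplings are symmetric, each nonzero coupling has $|J_{ij}|\ge1$, and $\sum_j|J_{ij}|\le\Delta$ for every $i$.

Let $\partial\mathcal C$ be the set of interacting pairs, or edges, with exactly one endpoint in $\mathcal C$. Fix a dimension tree and define
$$\ell_{\mathcal C}=\sum_{e\in\partial\mathcal C}J_e^2,\qquad \ell=\max_{\text{clusters}}\ell_{\mathcal C},\qquad n=\beta^2\ell,\qquad \Lambda=\log(1/\beta).$$
Then $|\partial\mathcal C|\le\ell_{\mathcal C}$, with equality for couplings $\pm1$.

### 2.1. Main idea

The constants can be guessed from $\ell$ independent pairs $(x_e,y_e)$. With $\rho=\tanh\beta$ and $x^F=\prod_{e\in F}x_e$, their density is
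$$\prod_{e=1}^\ell(1+\rho x_ey_e)=\sum_{F\subset[\ell]}\rho^{|F|}x^Fy^F .$$
This is a singular value decomposition whose singular vectors form the cluster basis. Keeping the orders $|F|\le\tau n$ gives a rank of about $\exp(2\tau n\Lambda)$.

The terms of order $k$ have total squared $L^2$ norm about $n^k/k!$. This peaks at $k=n$, which suggests $\tau=1$ for relative Frobenius error. It falls below one only at $k\approx\mathrm en$, which suggests $\tau=\mathrm e$ for the total variation error of a truncation.

One can do better by truncating $\sqrt{p_\beta}\propto p_{\beta/2}$ at order $n/4$ and squaring, which gives order $n/2$. We will show that no real tensor improves on this to leading order.

For a general model and a set $\mathcal C$, put $z_e=\sigma_i\sigma_j$ for $e=\{i,j\}$, and
$$Z=\sum_{e\in\partial\mathcal C}J_ez_e,\qquad K_\xi=\prod_{e\in\partial\mathcal C}\big(1+\xi\tanh(\beta J_e)z_e\big)=\sum_k\xi^kK^{[k]} .$$
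Write $K=K_1$ and $K^{>t}=\sum_{k>t}K^{[k]}$. Let $\mu_\gamma$ be the Ising distribution at inverse temperature $\gamma$ with the edges $\partial\mathcal C$ deleted. It is a product across the cut, and
$$p_\beta=\frac{\mu_\beta K}{\Xi},\qquad \Xi=\mathbb E_{\mu_\beta}K,\qquad \|\mu_\beta f\|_F=\|\mu_\beta\|_F\,\|f\|_{L^2(\mu_{2\beta})}. \tag{1}$$

### 2.2. Truncation

**Proposition 2.** *If $n\ge\Lambda$, there is a tensor $q$ with*
$$\log\operatorname{rank}q\le2n(\Lambda+3),\qquad \frac{\|q-p_\beta\|_F}{\|p_\beta\|_F}\le3\Lambda\sqrt{2d}\,\exp\Big(-\frac{n}{7\Lambda^2}\Big).$$

*Proof.* Set $\eta=1/\Lambda$, $R=\sqrt{1+\eta}$ and $t=\lceil(1+\eta)n\rceil$. For each cluster $\mathcal C$, the tensor $\mu_\beta(K-K^{>t})/\Xi$ is a sum of products across the cut, one for each $F\subset\partial\mathcal C$ with $|F|\le t$. Its rank across the cut is therefore at most
$$\sum_{k\le t}\frac{\ell^k}{k!}\le(\mathrm e\ell/t)^t\le\exp(2n(\Lambda+3)).$$

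By (1) and Lemma 6(ii)–(iii) in Appendix A, its relative Frobenius error is at most
$$\frac{R^{-t}}{R-1}\exp\Big(n\big(\tfrac\eta2+C\beta\big)\Big)\le3\Lambda\exp\Big(-\frac{n\eta^2}{6}+C\beta n\Big)\le3\Lambda\exp\Big(-\frac n{7\Lambda^2}\Big).$$
Here we used $(1+\eta)\log(1+\eta)-\eta\ge\eta^2/3$. The hierarchical SVD, Lemma 5(a), combines these bounds over all clusters. ∎

## 3. Analysis of the optimal rank

We use two notions of optimal rank.

1. $r_1(\epsilon)$ is the least hierarchical rank of a real tensor $q$ with $\|q-p_\beta\|_1\le\epsilon$.
2. $r_F(\epsilon)$ is the least hierarchical rank of a real tensor $q$ with $\|q-p_\beta\|_F\le\epsilon\|p_\beta\|_F$.

**Theorem 3.** *Suppose Assumption 1 holds and $\beta\le\beta_0(\Delta)$.*

*(a) Let $\mathcal C\subset[d]$ satisfy $\beta^2\ell_{\mathcal C}\ge\Lambda^3$. Every real tensor $q$ with $\|q-p_\beta\|_1\le4/5$ has*
$$\log\operatorname{rank}_{\mathcal C}q\ge\beta^2\ell_{\mathcal C}\,(\Lambda-2\log\Lambda-C).$$
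*If instead $\|q-p_\beta\|_F\le\frac13\|p_\beta\|_F$, twice this lower bound holds.*

*(b) If $0<\epsilon\le1/3$ and $n\ge\Lambda^3\log(d/\epsilon)$, then both*
$$\frac{\log r_1(\epsilon)}{\beta^2\ell}\qquad\text{and}\qquad\frac{\log r_F(\epsilon)}{2\beta^2\ell}$$
*lie in $[\Lambda-2\log\Lambda-C,\ \Lambda+C]$. The upper bound for $r_1$ is attained by a probability distribution.*

*Proof.* (a) Write $r=\operatorname{rank}_{\mathcal C}q$ and, in this part, $n=\beta^2\ell_{\mathcal C}$. Lemmas 7–9 in Appendix B give
$$\Big(\frac14+\frac1\Lambda\Big)\log r+Cn\ \ge\ n\Big(\frac12-\frac C\Lambda\Big)\Big(\frac\Lambda2-\log\Lambda\Big).$$
This rearranges to the first claim.

For the second claim, note that $p_{2\beta}=p_\beta^2/\|p_\beta\|_F^2$, with entrywise squares. By Cauchy–Schwarz,
$$\big\|q^2/\|p_\beta\|_F^2-p_{2\beta}\big\|_1\le\tfrac13\cdot\tfrac73<\tfrac45 .$$
Since $\operatorname{rank}_{\mathcal C}q^2\le r^2$, the first claim at $2\beta$ gives $2\log r\ge4n(\Lambda-2\log\Lambda-C)$.

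(b) The lower bounds follow from (a). Now apply Proposition 2 at $\beta$ and at $\beta/2$. In both cases the relative error is at most
$$4\Lambda\sqrt{2d}\,(\epsilon/d)^{\Lambda/30}\le\epsilon/4 .$$
The first application bounds $r_F(\epsilon)$.

The second, after normalization, gives a tensor $\varphi$ with
$$\|\varphi\|_F=1,\qquad\|\varphi-\sqrt{p_\beta}\|_F\le\epsilon/2,\qquad\log\operatorname{rank}\varphi\le\tfrac n2(\Lambda+C).$$
Then $\varphi^2$ is a probability distribution of rank at most $(\operatorname{rank}\varphi)^2$, and $\|\varphi^2-p_\beta\|_1\le\epsilon$ by Cauchy–Schwarz. ∎

**Remark 1.** The mutual information across a largest cut is at most $\mathrm{KL}(p_\beta\|\mu_\beta)$, which equals $n(\frac12+O(\beta))$ by Lemma 6(i). Thus $\log r_1$ exceeds it by a factor of at least $(2-o(1))\Lambda$.

**Remark 2.** In the algorithm of [1], each bond passes through the pseudo-inverse of a trimmed empirical moment matrix, whose rank is at most the sample size $N$. Part (a) therefore also bounds $\log N$ from below, for every choice of sketches and trimming ranks.

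**Remark 3.** A Born machine or locally purified network [10] with bond dimension $D$ represents a tensor of rank at most $D^2$. Its optimal bond dimension thus satisfies $\log D=(\frac12+o(1))n\Lambda$. Complex phases and purification do not improve the leading term.

## 4. Two-dimensional Ising model

Take the nearest-neighbor ferromagnet, $J_e=1$, on the $M\times M$ torus, where $M\ge4$ is a power of two. The antiferromagnet reduces to it by flipping one sublattice.

The top level splits the torus into two strips of $M/2$ rows. This cut has $\ell=2M$ disjoint edges, and under repeated bisection into rectangles no other cut is larger. Theorem 3 gives
$$\log r_1=(2+o(1))\,\beta^2\log(1/\beta)\,\sqrt d .$$

### 4.1. Choice of sketch function

Let $x,y\in\{\pm1\}^\ell$ be the spins at the two ends of the cut edges. Let the columns of $S$ and $T$ be the monomials of degree at most $t$ in $x$ and in $y$, respectively. They span the same space as the order-$t$ cluster basis of [1] on these spins.

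View $p=p_\beta$ as its top-level unfolding matrix. If the moments are exact, no trimming is applied, and the lower levels reproduce $pT$ and $p^{\mathsf T}S$, then the top core equation of [1] returns
$$\tilde p_t=pT\,(S^{\mathsf T}pT)^{-1}S^{\mathsf T}p . \tag{2}$$
The inverse exists by Lemma 10, and $\tilde p_\ell=p$. The error of (2) is due only to the cluster order.

### 4.2. Choice of cluster order

Here and in Appendix C, $\tau>0$ is fixed and constants may depend on it. We take $\beta$ sufficiently small and then $M$ sufficiently large. The symbol $o(1)$ denotes a quantity that vanishes when $M\to\infty$ and then $\beta\to0$.

**Theorem 4.** *Let $t=\lceil\tau n\rceil$.*

*(a) If $\tau>1$, then $\|\tilde p_t-p\|_F\le\mathrm e^{-cn}\|p\|_F$ for some $c=c(\tau)>0$. If $\tau<1$, the relative Frobenius error exceeds $1/3$.*

*(b) If $\tau>1$, then*
$$\frac1n\log\|\tilde p_t-p\|_1=\frac\tau2\log\frac{\mathrm e}{\tau}+o(1).$$
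*If $\tau\le1$, the left side is at least $\tau-\tau^2/2-o(1)$. In particular, the total variation error grows exponentially for $0<\tau<\mathrm e$ and decays exponentially for $\tau>\mathrm e$.*

*Proof.* The logarithm of the rank of (2) is at most $t\log(\mathrm e\ell/t)=2\tau n(\Lambda+O(1))$. The second claim of (a) therefore follows from Theorem 3(a). The other claims are Lemmas 11 and 12 in Appendix C. ∎

The three thresholds compare as follows.

| Approximation | Error | Leading term of log rank |
|---|---|---|
| Best real tensor | Total variation | $n\Lambda$ |
| Best real tensor, or sketch (2) | Relative Frobenius | $2n\Lambda$ |
| Sketch (2) | Total variation | $2\mathrm e\,n\Lambda$ |

**Remark 4.** We have $S^{\mathsf T}\tilde p_tT=S^{\mathsf T}pT$, so $\tilde p_t$ matches every sketched moment and has total mass one. For $1<\tau<\mathrm e$, its relative Frobenius error is also exponentially small. By (b), its negative entries nevertheless have exponentially large total mass. None of these three checks detects the failure.

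## 5. Conclusion

At high temperature, the optimal hierarchical rank of an Ising model has exponent $\beta^2\log(1/\beta)$ per cut bond, and squaring an approximate square root attains it. At the top cut of the planar model, cluster sketching is optimal in Frobenius norm but needs $2\mathrm e$ times the optimal exponent in total variation.

The constants in our proofs are large, so the results make no numerical prediction for the small lattices in [1]. Theorem 3 applies to all sketches, whereas Theorem 4 concerns untrimmed sketches supported next to the cut. The exact exponent at fixed $\beta$ and the low-temperature regime remain open.

## Appendix A. Preliminaries of Theorems 3 and 4

Throughout the appendices, one set $\mathcal C$ is fixed, $\ell=\ell_{\mathcal C}$ and $n=\beta^2\ell$. The noise operator $N_\lambda$ multiplies each multilinear monomial of degree $k$ by $\lambda^k$.

**Lemma 5** (known results).

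*(a) (Hierarchical SVD [16].) If the unfolding of a tensor at each cluster is within Frobenius distance $\delta$ of a matrix of rank at most $r$, then the tensor is within $\sqrt{2d}\,\delta$ of one with hierarchical rank at most $r$.*

*(b) (Bonami's inequality [13, Ch. 9–10].) For $0\le\lambda\le1$, $\|N_\lambda f\|_{L^2}\le\|f\|_{L^{1+\lambda^2}}$.*

*(c) (Auerbach's lemma; see [9].) A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

*(d) (Two-constants theorem [17, Ch. 4].) For each closed segment $I$ of positive length in the open unit disc, there is $\omega\in(0,1]$ such that every polynomial $\Psi$ satisfies*
$$|\Psi(1/2)|\le\big(\max_I|\Psi|\big)^{\omega}\big(\max_{|v|\le1}|\Psi(v)|\big)^{1-\omega}.$$

**Lemma 6.** *Fix $B\ge2$ and let $0\le\gamma\le2\beta$. The following hold for small $\beta$, with constants depending also on $B$.*

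*(i) For $|s|\le2B\beta$, $\ \frac{d}{ds}\log\mathbb E_{\mu_\gamma}\mathrm e^{sZ}=s\ell+O(n)$.*

*(ii) Let $|\xi|,|\xi'|\le B$, with $\xi,\xi'$ both real or complex conjugates. Then $\log\mathbb E_{\mu_\gamma}[K_\xi K_{\xi'}]=n(\xi\xi'+O(\beta))$.*

*(iii) For $1<R\le B$ and integers $t\ge0$,*
$$\|K^{>t}\|_{L^2(\mu_\gamma)}\le\frac{R^{-t}}{R-1}\exp\big(n(R^2/2+O(\beta))\big).$$

*(iv) If $n\ge1$, then $\mathbb E_{p_\beta}|Z-\beta\ell|\le2\sqrt\ell+O(n)$.*

*(v) The density $a$ of any marginal of $\mu_\gamma$ or $p_\beta$ on at most $2\ell$ spins satisfies $\mathbb Ea^s\le\mathrm e^{O(n)}$ for $|s|\le4$.*

*Proof.* (i) The derivative is the mean of $Z$ under the Ising distribution proportional to $\mu_\gamma\mathrm e^{sZ}$. Condition on all spins except the endpoints of a cut edge $e$. These two spins see fields $h,h'=O(\beta)$, so the conditional mean of $z_e$ is
$$\frac{\tanh(sJ_e)+\tanh h\tanh h'}{1+\tanh(sJ_e)\tanh h\tanh h'}=sJ_e+O(\beta^2).$$
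Multiply by $J_e$ and sum, using $\sum_e|J_e|\le\ell$.

(ii) The product $K_\xi K_{\xi'}$ is positive. Taylor expansion gives, pointwise,
$$\log(K_\xi K_{\xi'})=(\xi+\xi')\beta Z-\tfrac n2(\xi^2+\xi'^2)+O(\beta n).$$
Integrating (i) gives $\log\mathbb E_{\mu_\gamma}\mathrm e^{(\xi+\xi')\beta Z}=\frac n2(\xi+\xi')^2+O(\beta n)$. Combining the two proves the claim.

(iii) Cauchy's formula on $|\xi|=R$ and (ii) give
$$\|K^{[k]}\|_{L^2(\mu_\gamma)}\le R^{-k}\exp\big(n(R^2/2+O(\beta))\big).$$
Sum over $k>t$.

(iv) Since $p_\beta\propto\mu_\beta\mathrm e^{\beta Z}$, part (i) gives
$$\log\mathbb E_{p_\beta}\mathrm e^{s(Z-\beta\ell)}=\ell s^2/2+O(|s|n)\qquad(|s|\le\beta).$$
Take $s=\pm\ell^{-1/2}$. By Jensen's inequality,
$$\ell^{-1/2}\,\mathbb E_{p_\beta}|Z-\beta\ell|\le\log2+\tfrac12+O(\ell^{-1/2}n).$$

(v) Order the spins of the marginal and write $a=\prod_i(1+m_i\sigma_i)$, where $m_i$ is the conditional mean of $\sigma_i$ given the earlier spins. The conditional mean given all other spins is $O(\beta)$, so $m_i=O(\beta)$. Average over the spins from last to first, using $\frac12[(1+m_i)^s+(1-m_i)^s]\le\mathrm e^{C\beta^2}$. ∎

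## Appendix B. Proof of Theorem 3

Assume $n\ge\Lambda^3$ and $\|q-p_\beta\|_1\le4/5$, and let $r=\operatorname{rank}_{\mathcal C}q$. We study the characteristic function of $Z$ under the approximation. Lemma 7 removes large entries. Lemma 8 shows that low rank limits the growth of this function in the complex plane. Lemma 9 shows that it must grow quickly in order to oscillate at the correct frequency $\beta\ell$.

Let $x$ and $y$ collect the endpoints of cut edges inside and outside $\mathcal C$. There are at most $2\ell$ such spins. Sum $p_\beta$ and $q$ over all other spins, and call the resulting densities $P(x,y)$ and $Q_0(x,y)$. Summation increases neither the rank nor the error, so
$$\operatorname{rank}Q_0\le r,\qquad\|Q_0-P\|_{L^1}\le4/5 .$$

**Lemma 7.** *There is a real kernel $Q$ with $\operatorname{rank}Q\le r$, $\|Q-P\|_{L^1}\le9/10$ and $\|Q\|_{L^\infty}\le r\mathrm e^{Cn}$.*

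*Proof.* Take an Auerbach basis $(v_j)$ of the row space of $Q_0$ in the $L^1$ norm. Then
$$|Q_0(x,y)|\le r\,u(x)v(y),\qquad u(x)=\|Q_0(x,\cdot)\|_{L^1},\qquad v=\frac1r\sum_j|v_j| .$$
Here $\mathbb Eu\le2$ and $\mathbb Ev\le1$.

Let $H=300\|P\|_{L^2}^2$, which is at most $\mathrm e^{Cn}$ by Lemma 6(v). Obtain $Q$ by setting to zero the rows with $u>H$ and the columns with $v>H$. The rank does not increase, and $|Q|\le rH^2$.

The affected entries have uniform measure at most $3/H$. By Cauchy–Schwarz, their mass under $P$ is at most $\|P\|_{L^2}\sqrt{3/H}=1/10$. The error therefore increases by at most $1/10$. ∎

Define the entire function
$$g(\theta)=\mathbb E\big[Q\,\mathrm e^{\mathrm i\theta Z}\big].$$
On the real line, $|g|\le\|Q\|_{L^1}\le2$.

**Lemma 8.** *There is $C_1=C_1(\Delta)>0$ such that, for complex $\theta$ with $|\theta|\le\sqrt\beta/\Lambda$,*
$$\big|g(\theta)\,\mathrm e^{\ell\theta^2/2}\big|\le r^{1/4+1/\Lambda}\,\mathrm e^{C_1n}.$$

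*Proof.* Put $w_e=\mathrm i\tan(\theta J_e)$, so $|w_e|\le2\Delta|\theta|$. Then
$$\mathrm e^{\mathrm i\theta Z}=\prod_e\cos(\theta J_e)\sum_{F\subset\partial\mathcal C}w^Fz^F .$$
Since $\ell|\theta|^4\le n$, the product of cosines equals $\exp(-\ell\theta^2/2+O(n))$.

Each $z^F$ reduces to a multilinear monomial in $(x,y)$, of some degree $k_F\le2|F|$. Set $\lambda^2=1/\Lambda$ and
$$U=\sum_F\lambda^{-k_F}w^Fz^F .$$
Then $N_\lambda U=\sum_Fw^Fz^F$. The coefficient attached to $F$ in $U$ has modulus at most $\alpha^{|F|}$, where $\alpha=2\Delta\sqrt\beta$.

The operator $N_\lambda$ is symmetric and acts separately on $x$ and $y$, so $\operatorname{rank}N_\lambda Q\le r$. Hölder's inequality for Schatten norms gives
$$\big|\mathbb E[Q\,N_\lambda U]\big|\le\|N_\lambda Q\|_{S_{4/3}}\|U\|_{S_4}\le r^{1/4}\|N_\lambda Q\|_{L^2}\|U\|_{S_4}. \tag{3}$$
By Bonami's inequality, interpolation between $L^1$ and $L^\infty$, and Lemma 7,
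$$\|N_\lambda Q\|_{L^2}\le\|Q\|_{L^{1+\lambda^2}}\le2\,(r\mathrm e^{Cn})^{1/\Lambda}. \tag{4}$$

It remains to bound
$$\|U\|_{S_4}^4=\mathbb E\big[U(x,y)\overline{U(x',y)}\,U(x',y')\overline{U(x,y')}\big].$$
Form the graph on the spins $x,x',y,y'$ that has one copy of each cut edge for each of these four factors. It is simple and bipartite, with at most $4\ell$ edges and degree at most $2\Delta$.

The terms of the expanded product correspond to subgraphs of this graph. Only subgraphs with all degrees even have nonzero mean. Each of them is an edge-disjoint union of cycles, and every cycle has length at least four. There are at most $4\ell(2\Delta)^k$ cycles of length $k$. Hence
$$\|U\|_{S_4}^4\le\prod_{\text{cycles }c}(1+\alpha^{|c|})\le\exp\Big(4\ell\sum_{k\ge4}(2\Delta\alpha)^k\Big)\le\mathrm e^{Cn}.$$
Substitute this bound and (4) into (3). ∎

Set
$$\Gamma=\frac1{\Lambda\sqrt\beta},\qquad m=\frac{(1/4+1/\Lambda)\log r+(C_1+1)n}{\log\Gamma}.$$
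Note that $\log\Gamma=\Lambda/2-\log\Lambda$. The number $m$ plays the role of a polynomial degree.

**Lemma 9.** $m\ge n(1/2-C/\Lambda)$.

*Proof.* **Step 1: a bound on an annulus.** For $1\le|\zeta|\le\Gamma$, define
$$\theta(\zeta)=\frac\beta2(\zeta+\zeta^{-1}),\qquad h(\zeta)=g(\theta(\zeta))\exp\Big(\frac n8(\zeta^2-\zeta^{-2})\Big).$$
On $|\zeta|=1$, $\theta$ is real and the exponent is imaginary, so $|h|\le2$.

On $|\zeta|=\Gamma$, we have $|\theta|\le\sqrt\beta/\Lambda$. The exponent differs from $\ell\theta^2/2=\frac n8(\zeta^2+2+\zeta^{-2})$ by at most $n/2$. Lemma 8 therefore gives $|h|\le\Gamma^m$ there.

By Hadamard's three-circles theorem, $|h(\zeta)|\le2|\zeta|^m$ throughout the annulus.

**Step 2: a bound near the origin.** Let $|\theta|\le\beta/\Lambda$, and write $\theta=\theta(\mathrm e^{s+\mathrm i\phi})$ with $s\ge0$. Then
$$\sinh^2s+\cos^2\phi=|\theta/\beta|^2\le\Lambda^{-2},\qquad\operatorname{Im}\theta=\beta\sinh s\sin\phi .$$
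In particular $\mathrm e^s\le\Gamma$, $\cosh^2s\le1+\Lambda^{-2}$ and $\sin^2\phi\ge1-\Lambda^{-2}$.

Since $\operatorname{Re}(\zeta^2-\zeta^{-2})\ge-4\sinh s\cosh s$ and $s\le\sinh s$, Step 1 yields
$$|g(\theta)|\le2\exp\Big(\big(m+\tfrac n2\cosh s\big)\sinh s\Big)\le2\mathrm e^{\kappa|\operatorname{Im}\theta|},\qquad\kappa=\Big(1+\frac1\Lambda\Big)\frac{m+n/2}{\beta}. \tag{5}$$

**Step 3: comparison of frequencies.** Lemma 6(iv) and $n\ge\Lambda^3$ give $\mathbb E_{p_\beta}|Z-\beta\ell|\le\beta\ell/\Lambda$. Let $\Omega=\Lambda/(20\beta\ell)$, which is at most $\beta/\Lambda$. For real $\theta$ with $|\theta|\le\Omega$,
$$\big|g(\theta)\mathrm e^{-\mathrm i\theta\beta\ell}-1\big|\le\|Q-P\|_{L^1}+\Omega\,\mathbb E_{p_\beta}|Z-\beta\ell|\le\frac{19}{20}.$$
Consequently
$$\Big|\int_{-\Omega}^{\Omega}g(\theta)\mathrm e^{-\mathrm i\theta\beta\ell}\,d\theta\Big|\ge\frac\Omega{10}.$$

If $\kappa<\beta\ell$, move the contour to the lower semicircle of radius $\Omega$. By (5) and Jordan's inequality, the integral has modulus at most
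$$2\int_0^\pi\mathrm e^{-(\beta\ell-\kappa)\Omega\sin\phi}\,\Omega\,d\phi\le\frac{2\pi}{\beta\ell-\kappa}.$$
Thus, whether or not $\kappa<\beta\ell$,
$$\kappa\ge\beta\ell-\frac{20\pi}\Omega=\frac n\beta\Big(1-\frac{400\pi}\Lambda\Big).$$
The definition of $\kappa$ in (5) now gives the claim. ∎

## Appendix C. Proof of Theorem 4

A reflection of the torus exchanges the two strips and the two endpoints of every cut edge. Under $\mu_\beta$, the vectors $x$ and $y$ are therefore independent with a common density $a$. Let $b$ be their common density under $\mu_{2\beta}$.

In this appendix, kernels act on $\mathcal H=L^2(a)$, and traces and operator norms refer to $\mathcal H$. With $\chi_F(x)=x^F$ and $\rho=\tanh\beta$,
$$K^{[k]}=\rho^k\sum_{|F|=k}\chi_F\otimes\chi_F\succeq0,\qquad K\succ0 .$$
Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the polynomials of degree at most $t$, and let $\Pi^\perp$ be the complementary projection. Lemma 6(ii) gives $\Xi=\mathrm e^{O(\beta n)}$.

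**Lemma 10.** *The matrix $S^{\mathsf T}pT$ is invertible, and $p-\tilde p_t=\mu_\beta W/\Xi$ for a kernel $W$ satisfying*
$$0\preceq W\preceq K,\qquad W\Pi=0,\qquad\operatorname{rank}(K-W)\le(\mathrm e\ell/t)^t,\qquad W\preceq\Pi^\perp K^{>t}\Pi^\perp .$$
*Moreover, for every $k$,*
$$\|K^{[k]}\|_{\mathrm{op}},\ \|K^{>k}\|_{\mathrm{op}}\le(3\beta)^k\mathrm e^{O(n)}. \tag{6}$$

*Proof.* By (1), $\Xi\,S^{\mathsf T}pT$ is the positive definite matrix $G=(\langle\chi_F,K\chi_{F'}\rangle_{\mathcal H})_{|F|,|F'|\le t}$. Substituting into (2) gives $\tilde p_t=\mu_\beta(K-W)/\Xi$, where
$$K-W=\sum_{F,F'}(G^{-1})_{FF'}\,K\chi_F\otimes K\chi_{F'}=K^{1/2}\Pi'K^{1/2}$$
and $\Pi'$ is the orthogonal projection onto the range of $K^{1/2}\Pi$. This proves the first three properties. They imply
$$W=\Pi^\perp W\Pi^\perp\preceq\Pi^\perp K\Pi^\perp=\Pi^\perp K^{>t}\Pi^\perp .$$

For (6), the inequalities of Bonami and Hölder give
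$$\sum_{|F|\ge k}\rho^{|F|}\big(\mathbb E[af\chi_F]\big)^2\le(3\rho)^k\|N_{1/\sqrt3}(af)\|_{L^2}^2\le(3\rho)^k\|af\|_{L^{4/3}}^2\le(3\beta)^k\|a\|_{L^2}\|f\|_{\mathcal H}^2 .$$
The left side dominates the quadratic forms of $K^{[k]}$ and $K^{>k}$. Now apply Lemma 6(v). ∎

**Lemma 11.** *If $\tau>1$, then $\frac1n\log\|\tilde p_t-p\|_1\le\frac\tau2\log\frac{\mathrm e}\tau+o(1)$, and $\|\tilde p_t-p\|_F\le\mathrm e^{-cn}\|p\|_F$.*

*Proof.* By Cauchy–Schwarz and Lemma 10,
$$\Xi\,\|\tilde p_t-p\|_1\le\|W\|_{S_2}\le\|K^{>t}\|_{S_2}=\|K^{>t}\|_{L^2(\mu_\beta)} .$$
Lemma 6(iii) with $R=\sqrt\tau$ proves the first claim.

For the second, write $\|\cdot\|_b$ and $\langle\cdot,\cdot\rangle_b$ for the norm and inner product of $L^2(b\otimes b)$. By (1), the relative error is $\|W\|_b/\|K\|_b$.

Fix $1<\tau'<\tau$ and put $t'=\lceil\tau'n\rceil$. The kernels $W$ and $K-W$ are positive semidefinite, a property that does not depend on the weight. Hence, with $f_F=\chi_Fb/a$,
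$$\|W\|_b^2\le\langle W,K\rangle_b\le\sum_{|F|\le t'}\rho^{|F|}\langle f_F,Wf_F\rangle_{\mathcal H}+\|W\|_b\|K^{>t'}\|_b . \tag{7}$$

Three estimates control the sum:

- By Cauchy–Schwarz and Lemma 6(v), $\|f_F\|_{\mathcal H}^2=\mathbb E[b^2/a]\le\mathrm e^{O(n)}$.
- By Lemma 10, $\|W\|_{\mathrm{op}}\le\beta^t\mathrm e^{O(n)}$.
- Directly, $\sum_{|F|\le t'}\rho^{|F|}\le\rho^{-t'}(1+\rho^2)^\ell\le\beta^{-t'}\mathrm e^{O(n)}$.

The sum in (7) is thus at most $\beta^{t-t'}\mathrm e^{O(n)}$, which is at most one for small $\beta$. It follows from (7) and Lemma 6(iii) that
$$\|W\|_b\le1+\|K^{>t'}\|_b\le1+\exp\Big(n\Big(\frac{\tau'}2\log\frac{\mathrm e}{\tau'}+o(1)\Big)\Big).$$
Finally, $\|K\|_b=\exp(n(\frac12+O(\beta)))$ by Lemma 6(ii), and $\tau'\log(\mathrm e/\tau')<1$. ∎

**Lemma 12.** *The quantity $\frac1n\log\|\tilde p_t-p\|_1$ is at least $\frac\tau2\log\frac{\mathrm e}\tau-o(1)$ if $\tau>1$, and at least $\tau-\frac{\tau^2}2-o(1)$ if $\tau\le1$.*

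*Proof.* Consider the polynomial
$$D(\xi)=\mathbb E_{\mu_\beta}[WK_\xi]=\sum_kD_k\xi^k,\qquad D_k=\operatorname{tr}(WK^{[k]}).$$
By Lemma 10, $0\le D_k\le\operatorname{tr}(KK^{[k]})$, and $D_k=0$ for $k\le t$. Therefore
$$\Psi(v)=\mathrm e^{-\tau n}v^{-t}D(\tau v)$$
is a polynomial with nonnegative coefficients. Lemma 6(ii) gives
$$\max_{|v|\le1}|\Psi(v)|=\Psi(1)\le\mathrm e^{-\tau n}\,\mathbb E_{\mu_\beta}[KK_\tau]\le\mathrm e^{O(\beta n)}. \tag{8}$$

Next we bound one coefficient from below. Fix $\tau<\tau'\le2\tau$ and put $k=\lceil\tau'n\rceil$. Keeping only the terms $F'=F$ and using Stirling's formula,
$$\operatorname{tr}(KK^{[k]})=\sum_{|F|=k}\sum_{F'}\rho^{k+|F'|}\langle\chi_F,\chi_{F'}\rangle_{\mathcal H}^2\ge\binom\ell k\rho^{2k}=\exp\Big(n\Big(\tau'\log\frac{\mathrm e}{\tau'}+o(1)\Big)\Big).$$
On the other hand, Lemma 10 and $\|K\|_{S_2}\le\mathrm e^{O(n)}$ give
$$\operatorname{tr}\big((K-W)K^{[k]}\big)\le(\mathrm e\ell/t)^{t/2}\,\|K\|_{S_2}\,\|K^{[k]}\|_{\mathrm{op}}\le\beta^{k-t}\mathrm e^{O(n)} .$$
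For small $\beta$, this is at most half of the preceding lower bound. So $D_k\ge\frac12\binom\ell k\rho^{2k}$, and
$$\frac1n\log\Psi(1/2)\ge\tau'\log\frac{\mathrm e\tau}{\tau'}-\tau-(\tau'-\tau)\log2-o(1).$$
As $\tau'$ may be taken arbitrarily close to $\tau$, we conclude that $\frac1n\log\Psi(1/2)\ge-o(1)$.

Fix $0<v_1<v_2<1$, and apply Lemma 5(d) to the segment from $\mathrm iv_1$ to $\mathrm iv_2$. In view of (8), some $v\in[v_1,v_2]$ satisfies $\frac1n\log|\Psi(\mathrm iv)|\ge-o(1)$.

At $\xi=\mathrm i\tau v$, the test function has constant modulus
$$|K_\xi|=(1+\tau^2v^2\rho^2)^{\ell/2}\le\mathrm e^{n\tau^2v^2/2}.$$
Hence
$$\Xi\,\|\tilde p_t-p\|_1=\mathbb E_{\mu_\beta}|W|\ge|D(\mathrm i\tau v)|\,\mathrm e^{-n\tau^2v^2/2}\ge\exp\Big(n\big(\tau+\tau\log v_1-\tfrac12\tau^2v_2^2-o(1)\big)\Big).$$
Letting $v_1$ and $v_2$ approach $\min(1,\tau^{-1/2})$ proves both claims. ∎

## References

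[1] Y. Peng, Y. Chen, E. M. Stoudenmire, Y. Khoo, Generative modeling via hierarchical tensor sketching, arXiv:2304.05305.

[2] Y. Hur, J. G. Hoskins, M. Lindsey, E. M. Stoudenmire, Y. Khoo, Generative modeling via tensor train sketching, arXiv:2202.11788.

[3] X. Tang, Y. Hur, Y. Khoo, L. Ying, Generative modeling via tree tensor network states, arXiv:2209.01341.

[4] X. Tang, H. Chen, L. Ying, Variational inference and density estimation with non-negative tensor of hierarchical Tucker format, arXiv:2606.23949.

[5] M. M. Wolf, F. Verstraete, M. B. Hastings, J. I. Cirac, Area laws in quantum systems: mutual information and correlations, Phys. Rev. Lett. 100 (2008) 070502.

[6] S. Lu, M. Kanász-Nagy, I. Kukuljan, J. I. Cirac, Tensor networks and efficient descriptions of classical data, arXiv:2103.06872.

[7] T. Barthel, Cost scaling of MPS and TTNS simulations for 2D and 3D systems with area-law entanglement, arXiv:2601.08132.

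[8] F. Verstraete, M. M. Wolf, D. Pérez-García, J. I. Cirac, Criticality, the area law, and the computational power of projected entangled pair states, Phys. Rev. Lett. 96 (2006) 220601.

[9] J. Guth Jarkovský, A. Molnár, N. Schuch, J. I. Cirac, Efficient description of many-body systems with matrix product density operators, arXiv:2003.12418.

[10] I. Glasser, R. Sweke, N. Pancotti, J. Eisert, J. I. Cirac, Expressive power of tensor-network factorizations for probabilistic modeling, with applications from hidden Markov models to quantum machine learning, arXiv:1907.03741.

[11] A. D. Wyner, The common information of two dependent random variables, IEEE Trans. Inform. Theory 21 (1975) 163–179.

[12] P. Cuff, Distributed channel synthesis, IEEE Trans. Inform. Theory 59 (2013) 7071–7096.

[13] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[14] H. N. Mhaskar, E. B. Saff, Extremal problems for polynomials with exponential weights, Trans. Amer. Math. Soc. 285 (1984) 203–234.

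[15] A. Gittens, M. W. Mahoney, Revisiting the Nyström method for improved large-scale machine learning, J. Mach. Learn. Res. 17 (2016).

[16] L. Grasedyck, Hierarchical singular value decomposition of tensors, SIAM J. Matrix Anal. Appl. 31 (2010) 2029–2054.

[17] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
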